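# Choosing the Common Sensing Time in Nonconvex Cognitive Radio Games: An Exact NP-Hardness Threshold at 1 + INR

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well a common sensing time can be chosen in the cognitive radio game of Pang and Scutari. Their equi-sensing penalty selects a time that is optimal when powers, thresholds and price are frozen. We instead evaluate each sensing time, a continuous variable, by the sum-throughput of the equilibrium it induces. Let $\kappa>0$ bound the interference-to-noise ratio (INR) at the secondary receivers. For every $\kappa$, we construct networks in which all limits of the penalty scheme lose a factor that grows without bound as the longest admissible sensing time approaches the frame length. We then give a polynomial-time rule, which ignores the cross-channels, under which every equilibrium loses at most a factor $1+\kappa+\varepsilon$. Our main result is the matching lower bound: every factor below $1+\kappa$ is NP-hard to achieve. This holds on two carriers without pricing and on one carrier with pricing, even with identical detectors and a unique equilibrium at each sensing time. The hard networks operate at low signal-to-noise ratio, and their sensing/throughput curves can have exponentially many peaks.

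## 1 Introduction and Motivation

Secondary users (SUs) that look for a primary user (PU) with energy detectors must keep silent together, since a detector cannot tell a neighbor from the PU. The network therefore has to agree on one sensing time. A longer time leaves less of the frame for data. It also lowers the missed detection probabilities and thus permits higher powers, which changes the interference among the SUs.

Pang and Scutari [1] obtain such an agreement by penalizing differences between sensing times. As the penalty grows, the quasi-Nash equilibria (QNE) of their game approach a common time. That time maximizes the priced sum-throughput *with all other variables held at their limits* [1, Th. 7]. In their simulations, it also performs about as well as a centralized search over sensing times [1, Sec. 7, Example 2].

This leaves two questions. Does the frozen optimality property give any guarantee once the SUs react to the sensing time? And what is the best guarantee that any efficient scheme can offer?

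### 1.1 Related work

The relevant results fall into three groups.

**- Sensing time of a single link [3, 4].** For a fixed rate and detection probability, Liang et al. [3] showed that the throughput is concave in the sensing time wherever the false alarm rate is at most $1/2$. Luo and Roy [4] optimized time and threshold together, using biconvexity. No rival link reacts in these models.

**- Joint sensing and power games [1, 2, 5].** These works study the existence and computation of QNE and, under further conditions [2], of Nash equilibria (NE). The closest result to ours is [1, Th. 7], which does not compare the equilibria induced by different sensing times.

**- Hardness results [6–9].** Sum-rate maximization over all powers [6] and the assignment of SUs to sensed channels [7] are NP-hard. Both have many decision variables. Sugishita and Carvalho [8] proved that bilevel linear programming is NP-hard with a single upper-level variable, by storing a Boolean assignment in its ternary digits. We borrow that encoding, together with the folding maps of [10] and the clause gadget of Katz et al. (see [9]). These reductions are free to design the lower-level problem, whereas here it is prescribed by the radio model.

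### 1.2 Main contributions

For networks with INR at most $\kappa$, we prove the following.

- The penalty scheme can lose any factor below $(1+\kappa)\rho^{\kappa}$ at *every* limit point, where $\rho$ is the ratio of the longest to the shortest admissible data slot (Theorem 3).
- A polynomial-time rule that never reads the cross-channels loses at most $1+\kappa+\varepsilon$ at every induced equilibrium (Theorem 4).
- Unless P = NP, no polynomial-time rule for the continuous sensing time guarantees a factor below $1+\kappa$. This holds for every $\kappa>0$, on two carriers without pricing or one carrier with pricing. A search based on slightly inexact throughput values needs exponentially many of them, with no complexity assumption (Theorem 5).

Thus the worst-case guarantee can be improved from an unbounded factor to essentially $1+\kappa$, and going further is NP-hard.

Secs. 2 and 3 describe the model and the games, Sec. 4 states the results, and Sec. 5 concludes. The proofs are in the appendices.

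## 2 System Model

We use the model of [1], with $Q$ SUs, $N$ carriers and a common frame length $T$.

### 2.1 The sensing phase

SU $q$ senses for a time $\tau_q$. We write $t_q=\sqrt{\tau_q/T}\in[t_-,t_+]$, where $0<t_-<t_+<1$. Let $g_{q,k}$ be its normalized threshold on carrier $k$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then
$$P^{\rm fa}_{q,k}=1-\Phi(g_{q,k}),\qquad P^{\rm miss}_{q,k}=\Phi(a_{q,k}g_{q,k}-b_{q,k}t_q),$$
with constants $a_{q,k},b_{q,k}>0$ [1, Sec. 2.1]. For a Gaussian primary signal and sampling frequency $f$, one has $a=1/(1+\mathtt{snr})$ and $b=(1-a)\sqrt{fT}$, where $\mathtt{snr}$ is the detection signal-to-noise ratio (SNR).

### 2.2 The transmission phase

Normalize the direct gains to one. With powers $p_{q,k}$, noise levels $\nu_{q,k}>0$ and cross gains $h_{rq,k}\ge0$, the throughput of SU $q$ is
$$R_q=(1-t_q^2)\sum_k\Phi(g_{q,k})\log\Big(1+\frac{p_{q,k}}{n_{q,k}}\Big),\qquad n_{q,k}=\nu_{q,k}+\sum_{r\ne q}h_{rq,k}\,p_{r,k}.$$
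Its strategy $\mathbf x_q=(t_q,\mathbf p_q,\mathbf g_q)$ lies in the polyhedron $\mathcal Y_q$ given by
$$t_-\le t_q\le t_+,\quad P^{\rm fa}_{q,k}\le\beta_{q,k},\quad P^{\rm miss}_{q,k}\le\alpha_{q,k},\quad 0\le p_{q,k}\le p^{\max}_{q,k},\quad \sum_kp_{q,k}\le P_q,$$
where $\alpha_{q,k},\beta_{q,k}\in(0,1/2]$. We assume that $t_q=t_-$ is feasible.

**Interference constraints.** The average interference at the PU is $J_q=\sum_kw_{q,k}P^{\rm miss}_{q,k}p_{q,k}$, with $w_{q,k}>0$. The individual constraint $J_q\le I_q$ defines $\mathcal X_q\subseteq\mathcal Y_q$, and the global constraint is $\sum_qJ_q\le I^{\max}$. All limits are positive. Unlike the convention in [1], we allow a limit to be too large ever to bind, and then call the constraint absent.

**Interference among SUs.** The network has *INR at most $\kappa$* if $n_{q,k}\le(1+\kappa)\nu_{q,k}$ for all $q,k$ and all powers within the masks and budgets.

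## 3 Choosing the Sensing Time via Game Theory

### 3.1 Game with a prescribed sensing time

> **Game $\mathcal G(t)$.** SU $q$ maximizes $R_q-\pi J_q$ over $\mathbf x_q\in\mathcal X_q$ with $t_q=t$. The price satisfies
> $$0\le\pi\ \perp\ I^{\max}-\sum_qJ_q\ge0.\tag{1}$$

A NE is a profile of best responses together with a price satisfying (1). *Without pricing*, the global constraint is absent and $\pi=0$. In a *mixed* NE, the SUs randomize independently and (1) holds for the expected interference. We identify strategies that differ only in the thresholds of carriers with zero power.

### 3.2 The equi-sensing game

> **Game $\mathcal G_c$.** SU $q$ maximizes $R_q-\pi J_q-\frac c2(t_q-\bar t)^2$ over $\mathcal X_q$, where $\bar t=\frac1Q\sum_rt_r$. The price satisfies (1).

**Definition 1.** A QNE of $\mathcal G_c$ is a tuple $(\mathbf x,\pi,\boldsymbol\lambda)$ that satisfies (1) and, for every $q$, the conditions $\mathbf x_q\in\mathcal Y_q$, $0\le\lambda_q\perp I_q-J_q\ge0$, and
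$$(\mathbf x_q'-\mathbf x_q)^T\nabla_{\mathbf x_q}\Big[R_q-(\pi+\lambda_q)J_q-\frac c2(t_q-\bar t)^2\Big]\le0\qquad\forall\,\mathbf x_q'\in\mathcal Y_q.\tag{2}$$
An *equi-sensing QNE* is a limit point of QNE as $c\to\infty$.

By [1, Th. 7], equi-sensing QNE exist and give all SUs the same sensing time.

### 3.3 Performance measure and main notation

Let $W^\star$ be the supremum of $\sum_qR_q$ over all $t$ and all NE of $\mathcal G(t)$. A rule *has ratio $\Lambda$* if it returns a $t$ for which every NE of $\mathcal G(t)$ has sum-throughput at least $W^\star/\Lambda$. We put
$$\rho=\frac{1-t_-^2}{1-t_+^2}=\frac{T-\tau^{\min}}{T-\tau^{\max}},\qquad \zeta=\Phi^{-1}(0.9).$$

**Definition 2.** A detector is *standard* if $\alpha=\beta=0.1$, $1/2\le a<1$ and $bt_->(1+a)\zeta$. A network is *simple* if:

1. all SUs use the same standard detector on all carriers;
2. the directed graph of nonzero cross gains between SUs is acyclic;
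3. $\mathcal G(t)$ has exactly one NE for every $t\in[t_-,t_+]$.

For a simple network, $W(t)$ denotes the sum-throughput at that NE.

The value $0.1$ is the IEEE 802.22 requirement quoted in [1]. All our lower bounds use simple networks, so they do not rely on missing or multiple equilibria.

## 4 Solution Analysis

### 4.1 How good is an equi-sensing QNE?

**Theorem 3.** *Let $\kappa>0$, $0<t_-<t_+<1$ and $1\le\Lambda<(1+\kappa)\rho^\kappa$. There is a simple network with two carriers, no pricing and INR at most $\kappa$ in which the strategy profile of every equi-sensing QNE is the NE of $\mathcal G(t_-)$, while*
$$W(t_+)>\Lambda\,W(t_-).$$

*Proof.* See Appendix B. ∎

The penalty adds up the SUs' marginal preferences for longer or shorter sensing. In the example, the SUs that would gain from slightly longer sensing are always suffering interference, so their preferences are discounted by $1+\kappa$. The sum then favors shorter sensing at every $t>t_-$, and the resulting loss accumulates over the whole interval. Since $\rho\to\infty$ as $\tau^{\max}\to T$, no positive INR bound alone limits this loss.

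### 4.2 A rule that ignores the cross-channels

Let $\overline W\ge W^\star$ be the largest sum-throughput of any profile that has a common sensing time and satisfies all constraints. Let $W_0(t)$ be the corresponding optimum at time $t$ when all cross gains are set to zero. The rule is to maximize $W_0$ approximately.

**Theorem 4.** *Given a network with rational data and $\varepsilon\in(0,1)$, one can compute a sensing time $\hat t$, in time polynomial in the input size and $1/\varepsilon$ and without reading the cross gains, with the following property. If the INR is at most $\kappa$, then every pure or mixed NE of $\mathcal G(\hat t)$ has expected sum-throughput at least*
$$\frac{\overline W}{(1+\kappa)(1+\varepsilon)}.$$
*A mixed NE of $\mathcal G(\hat t)$ always exists.*

*Proof.* See Appendix C. ∎

### 4.3 The matching lower bound

The next theorem shows that knowledge of the cross-channels cannot be turned efficiently into a better worst-case ratio, even against the weaker benchmark $W^\star$.

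**Theorem 5.** *Fix $\kappa>0$, $1\le\Lambda<1+\kappa$ and $\delta>0$. Fix any sensing interval and standard detector with rational $t_\pm,a,b$. Consider the simple networks with INR at most $\kappa$ in either of two classes:*

- *(I) two carriers, without pricing;*
- *(II) one carrier, with pricing.*

*The following hold in each class, even when all per-link parameters come from a fixed finite set.*

*(a) If some polynomial-time rule has ratio $\Lambda$, then P = NP.*

*(b) There are networks with arbitrarily large $Q$ and $2^{\Omega(Q)}$ sensing times $t^{(1)}<t^{(2)}<\cdots$ such that $W(t^{(i)})>\Lambda W(t^{(j)})$ whenever $i$ is odd and $j$ is even.*

*(c) Suppose that a possibly randomized search observes the network only through values of $W$, each with an adversarial relative error of at most $\delta$. To achieve ratio $\Lambda$ with probability at least $1/2$, it needs $2^{\Omega(Q)}$ values in the worst case, for infinitely many $Q$.*

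*Proof.* See Appendix D. ∎

Part (b) contrasts with the concave curve of a single link [3]. Under arbitrarily weak interference, the curve can swing exponentially often by almost the full factor $1+\kappa$. Part (c) applies to the discrete search used as a benchmark in [1].

**Remark 6 (Scope).** The examples operate at low SNR, where the inequality behind Theorem 4 is tight. Theorem 5 treats the sensing time as continuous, as [1] does, and uses exponentially narrow time windows. It does not rule out trying all $fT$ sample counts when that number is small. It makes no claim about one carrier without pricing.

## 5 Conclusions

We studied how far the optimality property of equi-sensing can be strengthened when the SUs react to the sensing time. The penalty scheme has no guarantee that depends only on a positive INR bound $\kappa$. Optimizing as if the SUs did not interfere loses at most $1+\kappa+\varepsilon$, and every factor below $1+\kappa$ is NP-hard to achieve. A better efficient guarantee therefore needs assumptions beyond weak interference, identical detectors and uniqueness of the equilibrium.

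## Appendix A: Timers, Gates and Circuits

Fix a standard detector and a common time $t$. Write
$$\omega=1-t^2,\quad \xi=ag-bt,\quad \chi=\varphi/\Phi,\quad \langle y\rangle=\min\{1,\max\{0,y\}\}.$$
The admissible thresholds are $\zeta\le g\le\bar g(t):=(bt-\zeta)/a$. Over this range, $P^{\rm miss}=\Phi(\xi)$ increases from
$$m(t):=\Phi(a\zeta-bt)<0.1$$
to $0.1$. Since $\Phi$ is log-concave, $\chi$ is decreasing, so
$$\chi(\xi)\ge\chi(-\zeta)=10\varphi(\zeta)=9\chi(\zeta)\ge9\chi(g),\qquad 10\varphi(\zeta)>1.\tag{3}$$

There is no pricing in this appendix. Call a strategy *stationary* if, for some multiplier $\lambda$, it satisfies the conditions of Definition 1 with respect to $(\mathbf p_q,\mathbf g_q)$. Best responses exist by compactness. They are stationary, because scaling the powers down strictly decreases an active constraint $J_q\le I_q$, which is a constraint qualification. Hence a unique stationary strategy is also the unique best response.

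A *timer with parameter $s$*, where $m(s)<0.1$, is an SU with zero mask outside carrier 1, power limit 1, weight 1, noise at least 1, and $I_q=m(s)$.

**Lemma 7.** *Whatever interference it receives, a timer has the unique stationary strategy*
$$p=\min\{1,m(s)/m(t)\},\qquad g=\zeta+\frac ba\max\{0,t-s\}.$$

*Proof.* If $\lambda=0$, stationarity forces $p=1$ and then $g=\bar g(t)$, so $J_q=0.1>m(s)$. Hence $\lambda>0$ and $p\,\Phi(\xi)=m(s)$. If $p=1$, this gives the stated $g$ and requires $t\ge s$.

If $p<1$, stationarity in $p$ gives $\lambda\Phi(\xi)=\omega\Phi(g)/(n+p)$. The derivative of the Lagrangian in $g$ is therefore
$$\omega\Phi(g)\Big[\chi(g)\log\Big(1+\frac pn\Big)-a\chi(\xi)\frac p{n+p}\Big].$$
It is negative by (3), since $\log(1+p/n)\le2p/(n+p)$ and $9a>2$. Thus $g=\zeta$ and $p=m(s)/m(t)$, which requires $t<s$. ∎

Fix $\eta\in(0,1]$. A *gate* is an SU on two carriers with both masks equal to $1+\eta$, power budget $1+2\eta$, and no individual constraint.

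**Lemma 8.** *A gate has a unique stationary strategy. Both thresholds equal $\bar g(t)$, and its powers are $(\eta+y,\ \eta+1-y)$, where $y=\langle(1+n_2-n_1)/2\rangle$.*

*Proof.* Both power derivatives are positive, so the budget is exhausted. Both powers are then at least $\eta$, which forces both thresholds to $\bar g(t)$. What remains is to maximize the strictly concave function $\log(n_1+\eta+y)+\log(n_2+\eta+1-y)$ over $[0,1]$. ∎

A *circuit* with input $y_0$ is a list of nodes
$$y_v=\Big\langle A_v-\sum_{u<v}B_{vu}y_u\Big\rangle,\qquad B_{vu}\ge0,\quad v=1,\dots,K.\tag{4}$$
Positive coefficients on earlier nodes $u\ge1$ can be obtained by inserting the complement $\langle1-y_u\rangle=1-y_u$.

To realize (4), let $y_0$ be the power of a timer and use one gate per node. Put $\eta_0=0$ and $\eta_u=\eta$ for $u\ge1$. Gate $v$ hears SU $u$ on carrier 1 only, with gain $2B_{vu}$. For a large *base noise* $M$, set
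$$\nu_{v,1}=M,\qquad \nu_{v,2}=M+2A_v-1+2\sum_{u<v}B_{vu}\eta_u.\tag{5}$$
By Lemma 8 and induction, gate $v$ transmits $\eta+y_v$ on carrier 1. Its INR tends to zero as $M\to\infty$.

## Appendix B: Proof of Theorem 3

**Step 1: a necessary condition.** In (2), choose the $\mathbf x'_q$ with a common time $t'$ and sum over $q$. Since $\sum_q(t'-t_q)(t_q-\bar t)=-\sum_q(t_q-\bar t)^2$, the penalty contributes a nonnegative term, which may be dropped. Passing to the limit, every equi-sensing QNE without pricing satisfies
$$\sum_q(\mathbf x'_q-\mathbf x_q)^T\nabla_{\mathbf x_q}(R_q-\lambda_qJ_q)\le0\tag{6}$$
for all $\mathbf x'\in\prod_q\mathcal Y_q$ with a common time. In particular, each SU is stationary at the limiting time.

**Step 2: the network.** Choose $\gamma\in(0,\kappa)$ with $(1+\kappa)\rho^\gamma>\Lambda$, and let $F(s)=(1-s^2)^{-1-\gamma}$. Both $F$ and $F'$ increase on $(0,1)$, and $(1-s^2)F'(s)=2(1+\gamma)sF(s)$.

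Take $\delta>0$ small and put $s_0=t_-+3\delta$. We can ensure that $\delta<t_-/2$, $s_0<t_+-2\delta$, $t_++\delta<1$, and
$$2tF(t-2\delta)>\frac{(1-t^2)F'(t+\delta)}{1+\kappa}\qquad\forall t\in[t_-,t_+],\tag{7}$$
$$(1-t_+^2)F(t_+-2\delta)>\Lambda\,\frac{(1-t_-^2)F(s_0)}{1+\kappa}.\tag{8}$$
Indeed, (7) and (8) hold strictly at $\delta=0$.

Let $\mu$ have an atom of mass $F(s_0)$ at $t_-/2$ and density $F'$ on $[s_0,t_+]$. Its total mass is $F(t_+)$. The *main* SUs are $V$ timers with noise $M$, whose parameters $s$ are the $V$-quantiles of $\mu$. Let $\mu_V$ give each of them mass $F(t_+)/V$. The distribution functions of $\mu_V$ and $\mu$ differ by at most $F(t_+)/V$.

Each main SU has two auxiliary SUs, with noise or base noise $M'$:

- a timer with parameter $\max\{s,t_-\}+2\delta$, whose power we call $y_0$;
- a gate with $\eta=1/M$ computing $y=\langle2-2y_0\rangle$.

The gate reaches the main SU on carrier 1 with gain $\kappa M/(1+\eta)$. The main SU therefore sees $n=M(1+\kappa\theta)$, where $\theta=(\eta+y)/(1+\eta)$.

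Fix $a=1/2$, and choose $b,V,M,M'$ large, in this order. Below, $o(1)$ denotes errors that these choices make arbitrarily small, uniformly in $t$. The INR is at most $\kappa$. By acyclicity and Lemmas 7 and 8, each $\mathcal G(t)$ has exactly one stationary profile, which is its NE. So the network is simple.

**Step 3: estimates for a timer.** Let $H(t)=-m'(t)/m(t)$. By (3), $H(t)\ge b$, and log-concavity gives
$$m(s)/m(t)\le e^{-H(t)(s-t)}\qquad(s\ge t).\tag{9}$$
Applying Lemma 7 and (9) to the auxiliary timer, with $e^{-b\delta}\le1/2$, we get
$$\theta=1\ \text{ if }t\le\max\{s,t_-\}+\delta,\qquad \theta\le\eta\ \text{ if }t\ge\max\{s,t_-\}+2\delta.\tag{10}$$

For a timer with parameter $s$, let $u(t,s)=\Phi(g)p$. Its left derivative in $t$ is
$$\dot u(t,s)=\begin{cases}0.9\,H(t)\,m(s)/m(t),&t\le s,\\[2pt] \frac ba\,\varphi\big(\zeta+\frac ba(t-s)\big),&t>s.\end{cases}$$
By (9), the integral of $\dot u$ over $s\ge t$ is at most $0.9$. Its integral over $s<t$ is at most $1-\Phi(\zeta)=0.1$. Hence
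$$\int\dot u(t,s)\,ds\le1.\tag{11}$$
Also, as $b\to\infty$,
$$\dot u(t,s)\to0\quad\text{and}\quad u(t,s)\to\mathbf 1\{s<t\},\qquad\text{uniformly on }|t-s|\ge\delta.\tag{12}$$

**Step 4: an improving direction.** Start from the NE of $\mathcal G(t)$, with $t>t_-$, and decrease all sensing times at unit rate. Adjust the other variables as follows.

- A timer with $t\le s$ lowers $p$ at rate $H(t)p$.
- A timer with $t>s$ lowers $g$ at rate $b/a$.
- Every threshold equal to $\bar g(t)$, on a gate or on an unused carrier, is lowered at rate $b/a$.

A short step stays in $\prod_q\mathcal Y_q$. The derivative of $J_q$ vanishes for timers, and $\lambda_q=0$ for gates. Let $\Delta(t)$ be the sum over $q$ of the derivative of $R_q$ along SU $q$'s own part of this direction. By (6), an equi-sensing QNE at $t$ requires $\Delta(t)\le0$.

A main SU contributes $(2tu-\omega\dot u)/n+O(M^{-2})$ to $\Delta(t)$, and an auxiliary SU contributes $O(1/M')$, with constants depending on $b$. Define
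$$\Gamma(t)=\int\frac{u}{1+\kappa\theta}\,d\mu_V,\qquad \Psi(t)=\int\frac{\dot u}{1+\kappa\theta}\,d\mu_V.$$
Then
$$\frac{MF(t_+)}V\Delta(t)=2t\Gamma(t)-\omega\Psi(t)+o(1),\qquad \frac{MF(t_+)}VW(t)=\omega\Gamma(t)+o(1).\tag{13}$$

By (12), only $|s-t|\le\delta$ matters in $\Psi$, and there $\theta=1$ by (10). For fixed $b$, the function $\dot u(t,\cdot)$ is uniformly bounded and monotone on each side of $t$. We may therefore replace $\mu_V$ by $\mu$ as $V\to\infty$:
$$\Psi(t)=\frac1{1+\kappa}\int_{|s-t|\le\delta}\dot u\,d\mu+o(1).$$
The atom of $\mu$ lies outside this range.

If $t<t_-+2\delta$, the range has no $\mu$-mass, so $\Psi(t)=o(1)$. The atom gives $\Gamma(t)\ge F(s_0)/(1+\kappa)-o(1)$. Hence $\Delta(t)>0$.

If $t\ge t_-+2\delta$, then (11) gives $\Psi(t)\le F'(t+\delta)/(1+\kappa)+o(1)$. Every main SU with $s\le t-2\delta$ has $\theta\le\eta$ and $u=1-o(1)$, so $\Gamma(t)\ge F(t-2\delta)-o(1)$. By (7), again $\Delta(t)>0$.

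Thus every equi-sensing QNE has $t=t_-$. Finally, (10) and (12) give $\Gamma(t_-)=F(s_0)/(1+\kappa)+o(1)$, while $\Gamma(t_+)\ge F(t_+-2\delta)-o(1)$. The claim follows from (8) and (13). ∎

## Appendix C: Proof of Theorem 4

**Step 1: the equilibrium bound.** We use the deviation argument familiar from price-of-anarchy analysis [11]. Let $(\mathbf x,\pi)$ be a NE of $\mathcal G(t)$, and let $\mathbf x^0$ attain $W_0(t)$. Summing the inequalities for the deviations to $\mathbf x^0_q$ gives
$$\sum_qR_q(\mathbf x)\ge\sum_qR_q(\mathbf x_q^0,\mathbf x_{-q})+\pi\sum_q\big[J_q(\mathbf x_q)-J_q(\mathbf x^0_q)\big].$$
The last term is nonnegative by (1). Concavity gives $\log(1+\frac{z}{1+\kappa})\ge\frac{\log(1+z)}{1+\kappa}$ for $z\ge0$. Hence
$$\sum_qR_q(\mathbf x)\ge W_0(t)/(1+\kappa).$$
The same argument applies in expectation to a mixed NE. Since $\overline W\le\sup_tW_0(t)$, it suffices to maximize $W_0$ within a factor $1+O(\varepsilon)$ and rescale $\varepsilon$.

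**Step 2: a grid of times.** Increasing $t$ preserves feasibility, so $W_0(t)/(1-t^2)$ is nondecreasing. Take a rational grid containing $t_\pm$ on which consecutive values of $1-t^2$ differ by a factor at most $1+\varepsilon$. It needs $O(1+\varepsilon^{-1}\log\rho)$ points, and rounding $t$ up to the grid loses at most that factor.

**Step 3: approximating $W_0(t)$.** We round resources, as in approximation schemes for the knapsack problem. In computing $W_0$ we may assume $I_q\le I^{\max}$. Let $E=\lceil NQ/\varepsilon\rceil$. Give each pair $(q,k)$ a power allowance $i_{q,k}P_q/E$ and an interference allowance $j_{q,k}I_q/E$, where the nonnegative integers satisfy
$$\sum_ki_{q,k}\le E+N,\qquad \sum_kj_{q,k}\le E+N,\qquad \sum_q\Big\lceil\frac{I_q}{I^{\max}}\sum_kj_{q,k}\Big\rceil\le E+2NQ.$$
Rounding up the consumption of any feasible profile gives such allowances. Conversely, a profile within such allowances becomes feasible when all powers are divided by $1+2\varepsilon$. By concavity, this loses at most a factor $1+2\varepsilon$.

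For one pair with given allowances and threshold, the best power is the largest one permitted. Try the admissible thresholds among
$$\Phi^{-1}(1-\beta_{q,k})+l\varepsilon,\qquad l=0,\dots,\lceil\varepsilon^{-2}\rceil.$$
Rounding a threshold down to this list preserves feasibility. It lowers $\Phi(g)\ge1/2$ by at most $\varepsilon$, since $\varphi\le1$ and $1-\Phi(1/\varepsilon)\le\varepsilon$. Polynomially many bits of $\Phi$, $\Phi^{-1}$ and $\log$ suffice. A point with $l\ge1$ whose admissibility is unresolved at that precision is dropped, at a further loss of at most $\varepsilon$ in $\Phi(g)$.

Dynamic programming over the carriers of each SU, with two integer budgets, and then over the SUs, with one, finds the best allowances in polynomial time. Return the grid time with the largest estimated value.

**Step 4: a mixed NE exists.** Add a player who chooses $\pi\in[0,\bar\pi]$ to maximize $\pi(\sum_qJ_q-I^{\max})$. Since $P^{\rm miss}_{q,k}\ge\Phi(-b_{q,k})>0$, we can take $\bar\pi$ so large that all best responses to it have zero power.

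A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed NE [12]. All payoffs are affine in $\pi$, so the price may be replaced by its mean. That mean is not $\bar\pi$, because the price player would then prefer zero. Optimality of the price now gives (1) in expectation. ∎

## Appendix D: Proof of Theorem 5

Decreasing $\kappa$ slightly if necessary, assume it is rational. Let $\psi$ be a formula in conjunctive normal form with $\ell$ variables and $C$ clauses, each with at most three literals.

**Step 1: a circuit for $\psi$.** Starting from a node $z_1\in[0,1]$, put
$$z_{i+1}=\big\langle1-\langle3z_i-2\rangle-\langle1-3z_i\rangle\big\rangle,\qquad i<\ell.$$
This map is 3-Lipschitz and sends each of $[0,\frac13]$ and $[\frac23,1]$ affinely onto $[0,1]$.

Give variable $i$ the value $\langle6z_i-3\rangle$ and its negation the value $\langle3-6z_i\rangle$. For clause $j$, let $k_j=\langle1-\text{sum of its literal values}\rangle$. The output is $y_{\rm out}=\langle\sum_jk_j\rangle$, computed by adding one clause at a time. The circuit has $K=O(\ell+C)$ nodes, bounded fan-in, and coefficients from a fixed finite set.

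Let $\sigma(z_1)$ be the assignment that makes variable $i$ true exactly when $z_i>1/2$. The following hold.

- **(P1)** If $\sigma(z_1)$ falsifies $\psi$, then $y_{\rm out}=1$, because every false literal has value zero.
- **(P2)** Each assignment $\sigma$ has an interval $E_\sigma$ of length $3^{-\ell}$ on which every $z_i$ lies in the outer third prescribed by $\sigma_i$. All literals take their Boolean values there, so $y_{\rm out}=0$ on $E_\sigma$ if $\sigma$ satisfies $\psi$.
- **(P3)** The output is $6C3^\ell$-Lipschitz in $z_1$.

Let $D(t)=(1-t^2)\Phi(\bar g(t))$, with maximum $D^\star$ on $[t_-,t_+]$. Fix a small rational $\varepsilon>0$ such that
$$D^\star-2\varepsilon>\Lambda\Big(\frac{D^\star}{1+\kappa(1-\varepsilon)}+\varepsilon\Big).\tag{14}$$
Choose a nondegenerate subinterval $[t',t'']$ on which $D\ge D^\star-\varepsilon$.

In both networks below, the input $y_0(t)$ is a continuous nondecreasing function, independent of $\psi$, with $y_0(t')<y_0(t'')$. We can therefore fix rational $A,B>0$ such that the first node $z_1(t)=\langle A-By_0(t)\rangle$ moves from 1 to 0 on $[t',t'']$.

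Both networks also contain $V$ *main* SUs. Each uses only carrier 1 and has power limit 1, noise $M$ and no individual constraint. Here $M$ is a large constant and $V$ is a large constant multiple of $K$.

**Step 2: class (I).** Take a timer with noise $M$ and a parameter $s\in(t',t'')$ for which $m(s)$ is rational. Its power is $y_0(t)=\min\{1,m(s)/m(t)\}$. Realize the circuit by (5), with $\eta=1/M$. Let the output gate reach every main SU with gain $\kappa M/(1+\eta)$.

By acyclicity and Appendix A, each $\mathcal G(t)$ has a unique NE. There, every main SU has
$$p=1,\qquad g=\bar g(t),\qquad n=M\big(1+\kappa y_{\rm out}(t)\big)+O(1).\tag{15}$$

**Step 3: class (II).** Now all individual constraints are absent, and the price carries the input. Fix rational constants
$$P>\frac{0.1}{m(t_+)},\qquad 0<w_0<\frac{\varphi(\bar g(t_+))\,m(t_+)}{2+\kappa}.$$
The main SUs have weight $w_0$. The other SUs have weight 1 and are of two kinds.

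- There are $K$ *sources*, with noise $M$, power limit $P$ and no incoming interference.
- There is one SU for each of the $K$ nodes, and one for a new complement $\langle1-y_v\rangle$ of each node. The SU for a node of the form (4) has power limit 1 and noise $M-A_v$. It hears the first source with gain $1+B_{v0}$, and node $u\ge1$ with gain $B_{vu}$.

The output node reaches each main SU with gain $\kappa M$. Set $I^{\max}=0.1(K+w_0V)$, and take $M\ge P$ so large that all noise levels are at least $M/2$. Define the water level
$$L=\frac{0.9\,\omega}{\pi\,m(t)}\in(0,\infty].$$

*Best responses with weight 1, when $L\le2M$.* For $p>0$, use (3), $\varphi(g)\le\varphi(\zeta)$ and $\Phi(\xi)\ge m(t)$ to obtain
$$\partial_g(R_q-\pi J_q)=\omega\varphi(g)\log\Big(1+\frac pn\Big)-\pi pa\varphi(\xi)\le\omega\varphi(\zeta)\,p\Big(\frac1n-\frac{9a}L\Big)<0.$$
Thus $g=\zeta$ whenever $p>0$, and the payoff becomes $0.9\,\omega[\log(1+p/n)-p/L]$. The best power is the projection of $L-n$ onto the allowed interval, and $J_q=m(t)p$.

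*Best responses of main SUs, when $L\ge M$.* The choice of $w_0$ gives $\pi w_0<\omega\varphi(g)/(n+1)$ for every admissible $g$. Since $\Phi(g)>\varphi(g)$ and $\log(1+p/n)\ge p/(n+1)$, the payoff increases strictly in $p$, and in $g$ when $p>0$. So $p=1$, $g=\bar g(t)$ and $J_q=0.1w_0$.

We now locate the equilibrium price.

- If $L\le M$, the sources are silent. A node with power $p_v$ has a complement with power $\langle L-M+1-p_v\rangle\le1-p_v$. Hence $\sum_qJ_q\le m(t)K+0.1w_0V<I^{\max}$, which contradicts $\pi>0$.
- If $L=M+P$, each source has $J_q=Pm(t)>0.1$. Lowering the price cannot lower the interference of a best response, as follows by adding the optimality inequalities at the two prices. Hence every $L\ge M+P$, including $L=\infty$, violates the global constraint.
- If $M<L<M+P$, each source transmits $y_0=L-M$. Node $v$ has $L-n=A_v-\sum_{u<v}B_{vu}y_u$ and so transmits $y_v$. Hence $\sum_qJ_q=m(t)K(y_0+1)+0.1w_0V$.

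Condition (1) therefore holds exactly when
$$L-M=y_0(t):=\frac{0.1}{m(t)}-1\in(0,P).$$
This price and the best responses above form the unique NE, and (15) holds again.

**Step 4: the throughput curve.** In both classes the network is simple, has $Q=O(\ell+C)$, and takes its per-link parameters from a fixed finite set. The main SUs have INR at most $\kappa$. The others have INR $O(1/M)$, which is at most $\kappa$ for large $M$.

Each of the $O(K)$ other SUs has throughput $O(1/M)$. By (15),
$$\frac MVW(t)=\frac{D(t)}{1+\kappa y_{\rm out}(t)}+O\Big(\frac1M+\frac KV\Big),\tag{16}$$
uniformly in $t$ and $\psi$. Choose the constants $M$ and $V/K$ so that the error is at most $\varepsilon$.

Call $t$ *high* if $t\in[t',t'']$ and $y_{\rm out}(t)=0$. Call it *low* if $y_{\rm out}(t)\ge1-\varepsilon$. By (14) and (16),
$$W(\text{any high time})>\Lambda\,W(\text{any low time}).\tag{17}$$

**Step 5: the three claims.**

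(a) If $\psi$ is satisfiable, (P2) supplies a high time. By (17), a rule with ratio $\Lambda$ must return a $t$ with $y_{\rm out}(t)<1-\varepsilon$. From the explicit formula for $z_1(t)$, compute in polynomial time a rational $\hat z\in[0,1]$ within $\varepsilon/(6C3^\ell)$ of it. By (P3), the output at $\hat z$ is below 1. By (P1), $\sigma(\hat z)$ then satisfies $\psi$. Computing and testing $\sigma(\hat z)$ thus decides 3-SAT in polynomial time.

(b) Let $\psi$ be the single clause "variable $\ell$ is true". Prescribing outer thirds for $z_1,\dots,z_{\ell-1}$ gives $2^{\ell-1}$ disjoint intervals of $z_1$. By (P1) and (P2), each contains a point with output 0 and a point with output 1. Since $z_1(t)$ is monotone and covers $[0,1]$ on $[t',t'']$, we obtain $2^{\ell-1}$ increasing times that are alternately high and low. Now use (17) and $Q=O(\ell)$.

(c) For each assignment $\sigma$, let $\psi_\sigma$ consist of the $\ell$ unit clauses that specify it. These $2^\ell$ networks have the same $Q=O(\ell)$, $M$ and $V$, and each has a high time.

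Unless $\sigma(z_1(t))=\sigma$, (P1) gives $y_{\rm out}(t)=1$. Then $t$ is low and, if $\varepsilon$ was chosen small enough in terms of $\delta$, (16) permits the reported value
$$\frac{V\,D(t)}{M(1+\kappa)},$$
which does not depend on $\sigma$.

Fix the random choices of a search that makes at most $S$ queries, and run it on these reported values. Its queries and its answer determine at most $S+1$ assignments $\sigma(z_1(t))$. For every other $\sigma$, the run is consistent with the network and ends at a low time. For uniformly random $\sigma$, the success probability is therefore at most $(S+1)2^{-\ell}$. Success with probability at least $1/2$ on every network requires $S\ge2^{\ell-1}-1$. ∎
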